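\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Reg}{\mathbf{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pj}{\mathsf{P}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\title{Quantized Distributed Online Projection-free Optimization: Gaussian Width and the Regret--Bandwidth Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies distributed online optimization of smooth convex losses over a time-varying network whose links carry $b$ bits per round, where $b$ may be far smaller than the dimension $d$. We develop a projection-free algorithm that uses at most one gradient and one linear oracle call per agent and round. If the constraint set has Gaussian width at most $w$ and the function variation is at most $H\ge1$, its dynamic regret is $\Oh(\sqrt{TH}+T^{2/3}(w^2H/b)^{1/3})$. This bound contains neither the dimension nor the gradient variation. If the losses are smooth and convex on the whole space and an agent may store one of them, the second term can be replaced by $dH\ln T/b+T^{1/3}(w\sqrt d\,H/b)^{2/3}$. Lower bounds for arbitrary randomized algorithms show that all three communication terms are necessary, the second up to its logarithm and the third in high dimension. As a consequence, $w\sqrt d$ bits per round are necessary, and sufficient up to a factor $\ln(ed)$, for regret $\Oh(\sqrt{TH})$ at every horizon.
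\end{abstract}

\section{INTRODUCTION}
In distributed online convex optimization, networked agents track the minimizer of a sum of private, changing losses. Applications such as sparse regression and matrix completion have constraint sets on which linear optimization is cheaper than projection. This has motivated online projection-free methods, first for one learner \cite{hazan} and then for networks \cite{zhang17}. These applications are also high-dimensional, so that even one bit per coordinate can exceed the capacity of a link.

Let $H_T$ and $D_T$ be the function variation and the gradient variation over $T$ rounds. In \cite{dofw}, the dynamic regret bound $\Oh(\sqrt{T(1+H_T)}+D_T)$ was proved for a distributed Frank--Wolfe method with exact communication. Zhang \emph{et al.} \cite{source}, whose main theorem we improve, obtained the same bound with random quantizers, given knowledge of $T$ and $H_T$. Their quantization error must vanish with time, their bound depends on $d$ through the quantizer, and their gradient-tracking variable is exchanged as a real vector. Wan \emph{et al.} \cite{wan} obtained $\Oh(\sqrt{T(1+H_T)})$ for a single learner by line search. The work \cite{multi} obtained $\Oh(T^{1-\gamma}+H_T)$ over networks, with $\Oh(T^{1+\gamma})$ oracle calls and exact communication. More recently, Yao \emph{et al.} \cite{yao} bounded the dynamic regret at a finite data rate for strongly convex losses, using projections and coordinatewise quantizers. Yang \emph{et al.} \cite{yang} determined, up to logarithms, the optimal static regret under contractive compressors. Bit complexity was studied for off-line problems in \cite{tl,ak}, and for stochastic optimization in $\ell_p$ geometries in \cite{mt}. These results leave open how many bits a given dynamic regret requires, and how this number depends on the constraint set.

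This paper makes two contributions. Let $H\ge\max\{1,H_T\}$, let $w$ bound the Gaussian width of the constraint set, and put
\begin{equation}\label{eq:R}
\mathcal R=\min\Big\{T,\;\; T^{2/3}\Big(\frac{w^2H}{b}\Big)^{1/3},\;\; \frac{dH}{b}+T^{1/3}\Big(\frac{w\sqrt d\,H}{b}\Big)^{2/3}\Big\}.
\end{equation}
Firstly, we give a projection-free algorithm with $b$-bit messages and regret $\Oh(\sqrt{TH}+\mathcal R)$, up to a logarithm on the term $dH/b$. The dimension-free entry of (\ref{eq:R}) is attained under the assumptions of \cite{source} on the losses, the feedback and the network. Under these assumptions we also remove $D_T$ from the bound of \cite{source} while sending a vanishing number of bits per coordinate. The last entry of (\ref{eq:R}) needs the additional Assumption \ref{a:global}. Secondly, we prove the lower bound $\Omega(\mathcal R)$ for all $b$-bit algorithms, in the parameter range of Theorem \ref{th:low}. In that range, the trade-off is thus determined, up to one logarithm, whenever communication is the bottleneck, i.e., $\mathcal R\ge\sqrt{TH}$.

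The algorithm builds on restarts \cite{besbes}, conditional gradient sliding \cite{lan}, one-bit Gaussian measurements \cite{pv}, Gaussian smoothing of the linear oracle \cite{alst,dbbt}, compression of gradient differences \cite{diana,canita}, and the negative momentum of \cite{katyusha}. Its analysis rests on the fact that a smoothed oracle pays $w^2$, instead of $d$, for the quantization noise. The lower bound adapts ideas from split chain functions \cite{as}, pointer chasing \cite{nw} and density restoration \cite{gpw}.

Section II describes the problem and the quantizer. Section III contains the algorithm and the bounds, Section IV gives examples, and Section V concludes. The lemmas are proved in the Appendix.

\textbf{Notation}: $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbb B_R^d$ is the centered ball of radius $R$ in $\mathbb R^d$. The letter $\gamma$ denotes a standard Gaussian vector. $\Pj_S$ is the orthogonal projector onto a subspace $S$.

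\section{Problem Formulation}
\subsection{The Optimization Problem}
Agents $1,\dots,n$ communicate over directed graphs $\mathcal G_t$ and share a constraint set $X$. The convex losses $f_{i,t}$ are fixed in advance, and $F_t=\sum_if_{i,t}$. In round $t$, agent $i$ first chooses $x_{i,t}\in X$. It may then query $\nabla f_{i,t}$ at one point of $X$, which, as in \cite{source}, need not be $x_{i,t}$. Finally, it sends a string of $b\ge1$ bits to each out-neighbor. The dynamic regret of agent $j$ and the function variation are
\[
\Reg^j(T)=\sum_{t=1}^T\big[F_t(x_{j,t})-F_t(x_t^*)\big],\qquad H_T=\sum_{t=1}^{T-1}f_t^{\sup},
\]
where $x_t^*\in\arg\min_XF_t$ and $f_t^{\sup}=\max_i\max_{x\in X}|f_{i,t+1}(x)-f_{i,t}(x)|$.

The agents know their indices and the constants in the assumptions below. They break ties in the linear oracle by a common rule and have a common source of randomness (see Remark \ref{r:compare} for a version without it).

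\subsection{Random Quantizer}
The quantizer in \cite{source} is specified by its mean and total variance. We also require its error to be spread over all directions. Below, $L_X$ is the gradient bound of Assumption \ref{a:lip}.

\begin{definition}\label{d:q}
Let $\epsilon>0$ and $0<\xi\le L_X$. A random map $\mathcal Q$ on $\mathbb B^d_{2L_X}$ is an $(\epsilon,\xi)$-quantizer with $\ell$ bits if $\mathcal Q(v)$ can be decoded from $\ell$ bits and the common randomness, and
\begin{equation}\label{eq:dom}
\E\,\phi(\mathcal Q(v)-v)\le\E\,\phi\big(\sqrt{\epsilon(\|v\|^2+\xi^2)}\;\gamma\big)
\end{equation}
for every $v$ and every convex $\phi$ of at most quadratic growth.
\end{definition}

In particular, $\E\mathcal Q(v)=v$ and $\E\|\mathcal Q(v)-v\|^2\le d\epsilon(\|v\|^2+\xi^2)$.

\begin{lemma}\label{l:q}
There are $(\epsilon,\xi)$-quantizers with

(a) $\ell=\lceil8\pi/\epsilon\rceil+\lceil\log_2(2+\log_2(L_X/\xi))\rceil$ (sign quantizer);

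(b) $\ell=\Oh\big(d\ln(2+L_X^2/(d\epsilon\xi^2))\big)$ and no common randomness (rounding quantizer).
\end{lemma}

\subsection{Some Assumptions}
\begin{assumption}\label{a:net}
There is an integer $Q\ge1$ such that $\mathcal G_{lQ+1}\cup\dots\cup\mathcal G_{(l+1)Q}$ is strongly connected for all $l\ge0$.
\end{assumption}
\begin{assumption}\label{a:set}
$X\subseteq\mathbb B_R^d$ is compact and convex. The number $w\in[R,R\sqrt d]$ satisfies $\E\max_{x\in X}\ip{\gamma}{x}\le w$.
\end{assumption}
\begin{assumption}\label{a:lip}
$\|\nabla f_{i,t}(x)\|\le L_X$ on $X$.
\end{assumption}
\begin{assumption}\label{a:smooth}
$\nabla f_{i,t}$ is $G_X$-Lipschitz on $X$.
\end{assumption}

These are the conditions used in \cite{source}, since $w=R\sqrt d$ is always admissible. We need no weight matrices. The next assumption is used only where stated.

\begin{assumption}\label{a:global}
Each $f_{i,t}$ is convex with $G_X$-Lipschitz gradient on $\mathbb R^d$. An agent may store one revealed loss and spend its gradient query on that loss.
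\end{assumption}

\section{Algorithm Design and Convergence Analysis}
\subsection{Algorithm S-DOPFO}
The algorithm has two subroutines and an integer parameter $k\ge1$. Put $K=10k$, $\beta=4G_X$ and $\eta=G_XR^2/w$.

\emph{Broadcast.} Each agent writes its $\ell$-bit codeword into its own slot of an $n\ell$-bit string and zeros elsewhere. The string is cut into packets of $b$ bits. For each packet, during $nQ$ rounds, every agent replaces its copy by the bitwise OR of its own copy and those it receives. These rounds contain $n-1$ complete windows of Assumption \ref{a:net}. In each window, a bit equal to one reaches a new agent unless all agents have it. Hence everybody knows all codewords after $\tau=nQ\lceil n\ell/b\rceil$ rounds.

\emph{Perturbed Frank--Wolfe.} Fix a common $x_0\in X$. Given $\theta\in\mathbb R^d$, start from $\zeta_0=x_0$ and, with fresh common Gaussian vectors $\gamma_l$, compute
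\[
v_l\in\arg\max_{v\in X}\ip{\theta-\beta\zeta_{l-1}+\eta\gamma_l}{v},\qquad \zeta_l=\zeta_{l-1}+\tfrac2{l+1}(v_l-\zeta_{l-1}),\qquad l=1,\dots,K.
\]
The output is $\mathrm{PFW}(\theta)=\zeta_K$. This takes $K$ rounds.

Time is divided into epochs of $K$ stages, and each stage has $\tau+K$ rounds. An epoch thus lasts $\Lambda=K(\tau+K)$ rounds. In stage $s$, agent $i$ works with a loss $h_{i,s}$. There are two options.
\begin{itemize}
\item \emph{Option I}: $h_{i,s}$ is the loss of the first round of the stage, $p=1$, $\epsilon=R^2/(w^2k^3)$ and $\xi=L_X$.
\item \emph{Option II} (under Assumption \ref{a:global}): $h_{i,s}$ is the loss of the first round of the epoch, $p=\max\{w/(R\sqrt d),\ln(ek)/k\}\le1$, $\epsilon=1/(32pd)$ and $\xi=L_X/K^2$.
\end{itemize}
The weights are $M_0=1$ and
\[
a_s=\min\{\sqrt{M_{s-1}},\,pM_{s-1}\},\quad M_s=M_{s-1}+\frac{a_s}2,\quad A_s=(1+p)M_{s-1}+a_s,\quad p_s=\frac{pM_{s-1}+a_s/2}{M_s}.
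\]
They satisfy
\begin{equation}\label{eq:w}
M_s(1+p_s)=A_s,\quad M_s(1-p_s)=(1-p)M_{s-1},\quad a_s^2\le M_{s-1}\le s^2,\quad M_K\ge k^2.
\end{equation}
The identities are immediate, and $\sqrt{M_s}$ grows by at most $1/4$ per step. While $M_s<p^{-2}$, each step multiplies it by $1+p/2\ge e^{0.4p}$. Since $e^{2pk}\ge(ek)^2\ge p^{-2}$, this lasts at most $5k$ steps. Afterwards $\sqrt{M_s}$ grows by at least $1/5$ per step, which gives the last inequality.

\begin{algorithm}[ht]
\caption{(S-DOPFO) Sketched Distributed Online Projection-free Optimization: one epoch}\label{alg}
\begin{algorithmic}[1]
\STATE Throughout the epoch, all agents play the output of the previous epoch ($x_0$ in the first epoch).
\STATE Set $z_0=\tilde x_0=x_0$, $\theta_0=0$, and $\tilde g_{i,0}=0$ for all $i$.
\FOR{$s=1,\dots,K$}
\STATE $y_s=(M_{s-1}x_{s-1}+pM_{s-1}\tilde x_{s-1}+a_sz_{s-1})/A_s$.
\STATE Agent $i$ queries $g_{i,s}=\nabla h_{i,s}(y_s)$ and broadcasts $\mathcal Q(g_{i,s}-\tilde g_{i,s-1})$, using fresh randomness.
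\STATE $\hat g_{i,s}=\tilde g_{i,s-1}+\mathcal Q(g_{i,s}-\tilde g_{i,s-1})$ for all $i$, and $\theta_s=\theta_{s-1}-\frac{a_s}n\sum_i\hat g_{i,s}$.
\STATE $z_s=\mathrm{PFW}(\theta_s)$.
\STATE $x_s=(M_{s-1}x_{s-1}+pM_{s-1}\tilde x_{s-1}+a_sz_s)/A_s$ and $\tilde x_s=(1-p_s)\tilde x_{s-1}+p_sx_s$.
\STATE Option I: $\tilde g_{i,s}=0$. Option II: $\tilde g_{i,s}=(1-p_s)\tilde g_{i,s-1}+p_s\hat g_{i,s}$, rescaled to norm $L_X$ if it is longer.
\ENDFOR
\STATE Output $\bar x=(x_K+\tilde x_K)/2$.
\end{algorithmic}
\end{algorithm}

All agents compute the same iterates, and these lie in $X$. Every input of $\mathcal Q$ has norm at most $2L_X$.

\subsection{Main Convergence Results}
Fix an epoch. Put $y_0=x_0$, $h_{i,0}=h_{i,1}$ and $g_{i,0}=\nabla h_{i,0}(x_0)$. Let $h_s$ and $g_s$ be the averages of $h_{i,s}$ and $g_{i,s}$ over the agents. Define $\bar g_{i,0}=g_{i,0}$, $\bar g_{i,s}=(1-p_s)\bar g_{i,s-1}+p_sg_{i,s}$, and
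\[
S_s=\frac1n\sum_i\|g_{i,s}-\bar g_{i,s-1}\|^2,\qquad \sigma_s^2=\xi^2+\frac1n\sum_i\E\|g_{i,s}-\tilde g_{i,s-1}\|^2,\qquad \Sigma=\sum_{s=1}^KM_{s-1}\sigma_s^2 .
\]

\begin{lemma}\label{l:pfw}
Under Assumptions \ref{a:net}--\ref{a:smooth}, for every fixed $u\in X$,
\[
\E\sum_{s=1}^K\Big[a_s\ip{g_s}{z_s-u}+G_X\|z_s-z_{s-1}\|^2\Big]\le107G_XR^2+\frac{2w^2\epsilon}{G_XR^2}\,\Sigma .
\]
\end{lemma}

\begin{lemma}\label{l:var}
Under Option II, $\;p\Sigma\le4p\sum_{s=1}^KM_{s-1}\E S_s+6L_X^2$.
\end{lemma}

\begin{theorem}\label{th:up}
Let Assumptions \ref{a:net}--\ref{a:smooth} hold, together with Assumption \ref{a:global} if Option II is used. Then, for all $T,b,k\ge1$ and every agent $j$, Algorithm \ref{alg} satisfies
\[
\E[\Reg^j(T)]\le n\Big[\frac{C_0T}{k^2}+\Lambda\,(2L_XR+6H_T)\Big],
\]
where $\Lambda=10k\big(10k+nQ\lceil n\ell/b\rceil\big)$ and $C_0=2L_XR+54G_XR^2+20L_X^2/G_X$.
\end{theorem}

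\noindent{\em Proof.} Fix an epoch and a round $t$ of the next epoch. Put $\bar F=F_t/n$ and $u=x_t^*$. Let $\Delta$ be the sum of the terms of $H_T$ that belong to these two epochs. Then $|h_s-\bar F|\le\Delta$ on $X$ for all $s$. Define
\[
\mathcal L_s(x)=h_s(y_s)+\ip{g_s}{x-y_s},\qquad Y_s=\mathcal L_s(x_s)+G_X\|x_s-y_s\|^2 .
\]
By smoothness, $Y_s\ge h_s(x_s)$. Let $\tilde Y_0=Y_0$ and $\tilde Y_s=(1-p_s)\tilde Y_{s-1}+p_sY_s$. Thus $\tilde x_s$, $\tilde Y_s$ and $\bar g_{i,s}$ are averages of $x_r$, $Y_r$ and $g_{i,r}$, $r\le s$, with the same weights. Consider the potential $\mathcal P_s=M_s(Y_s+\tilde Y_s)$. By (\ref{eq:w}), $\mathcal P_s=A_sY_s+(1-p)M_{s-1}\tilde Y_{s-1}$. Since $\mathcal L_s$ is affine, $x_s-y_s=a_s(z_s-z_{s-1})/A_s$ and $a_s^2\le A_s$, we get
\begin{equation}\label{eq:pot}
\mathcal P_s-\mathcal P_{s-1}\le a_s\mathcal L_s(z_s)+G_X\|z_s-z_{s-1}\|^2+\Gamma_s,
\end{equation}
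where
\[
\Gamma_s=M_{s-1}\big[\mathcal L_s(x_{s-1})-Y_{s-1}\big]+pM_{s-1}\big[\mathcal L_s(\tilde x_{s-1})-\tilde Y_{s-1}\big].
\]
Convexity gives $\mathcal L_s(z_s)\le\bar F(u)+\Delta+\ip{g_s}{z_s-u}$ and $\mathcal P_K\ge2M_K(\bar F(\bar x)-\Delta)$. Moreover, $\mathcal P_0\le2(\bar F(u)+\Delta+2L_XR)$ and $2+\sum_sa_s=2M_K$. Summing (\ref{eq:pot}) and applying Lemma \ref{l:pfw} yields
\begin{equation}\label{eq:gap}
\E[\bar F(\bar x)]-\bar F(u)\le2\Delta+\frac{4L_XR+107G_XR^2+\Xi}{2M_K},\qquad \Xi=\frac{2w^2\epsilon}{G_XR^2}\Sigma+\sum_{s=1}^K\E\Gamma_s .
\end{equation}

Under Option I we have $p_s=1$, so $\tilde x_s=x_s$ and $\tilde Y_s=Y_s$. Therefore
\[
\Gamma_s\le2M_{s-1}[h_s(x_{s-1})-h_{s-1}(x_{s-1})],\qquad \sum_s\Gamma_s\le2M_K\Delta .
\]
Also $\sigma_s^2\le2L_X^2$, so $\Sigma\le20kL_X^2M_K$. Hence $\Xi/(2M_K)\le\Delta+20L_X^2/(G_Xk^2)$.

Under Option II, $h_{i,s}=h_i$ does not depend on $s$. Define $\mathcal L_{i,s}$ and $Y_{i,s}$ from $h_i$ as above. For all $r<s$ and $v\in\mathbb R^d$, Assumption \ref{a:global} gives
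\[
\mathcal L_{i,s}(v)\le h_i(v)\le\mathcal L_{i,r}(v)+\tfrac{G_X}2\|v-y_r\|^2\le Y_{i,r}+\ip{g_{i,r}}{v-x_r}+G_X\|v-x_r\|^2 .
\]
The choice $v=x_r+(g_{i,s}-g_{i,r})/(2G_X)$ shows that
\[
\mathcal L_{i,s}(x_r)\le Y_{i,r}-\|g_{i,s}-g_{i,r}\|^2/(4G_X).
\]
Averaging over $i$ and $r$ and using Jensen's inequality, we obtain $\Gamma_s\le-pM_{s-1}S_s/(4G_X)$. Since $w^2\le p^2R^2d$, the coefficient of $\Sigma$ in $\Xi$ is at most $p/(16G_X)$. Lemma \ref{l:var} then gives $\Xi\le L_X^2/G_X$.

In both cases, the right side of (\ref{eq:gap}) is at most $3\Delta+C_0/k^2$. When we sum over $t$, each term of $H_T$ is counted in at most $2\Lambda$ rounds. The first epoch contributes at most $2nL_XR\Lambda$. This proves the theorem. \hfill$\square$

From now on we normalize $R=1$. The constants in $\Oh(\cdot)$ depend only on $n,Q,L_X,G_X$.

\begin{corollary}\label{c:rate}
Let $T\ge2$, let $H\ge\max\{1,H_T\}$ be known, and let Assumptions \ref{a:net}--\ref{a:smooth} hold. For a suitable $k$, $\E[\Reg^j(T)]$ is at most
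\begin{align}
&\Oh\big(\sqrt{TH}+T^{2/3}(w^2H/b)^{1/3}\big)&&\text{(Option I, sign quantizer)},\label{eq:c1}\\
&\Oh\big(\sqrt{TH}+T^{1/3}(dH\ln T/b)^{2/3}\big)&&\text{(Option I, rounding quantizer)}.\label{eq:c2}
\end{align}
If Assumption \ref{a:global} holds and $d\ge\ln T$, Option II with the sign quantizer gives
\begin{equation}\label{eq:c3}
\Oh\big(\sqrt{TH}+dH\ln T/b+T^{1/3}(w\sqrt d\,H/b)^{2/3}\big).
\end{equation}
\end{corollary}

\noindent{\em Proof.} Theorem \ref{th:up} gives $\Oh(T/k^2+Hk^2+Hk\ell/b)$. By Lemma \ref{l:q}, in the three cases $k\ell$ is, respectively,
\begin{equation}\label{eq:bits}
\Oh(w^2k^4),\qquad\Oh(dk\ln(ek)),\qquad\Oh\big(w\sqrt d\,k+d\ln(ek)+k\ln\ln(3k)\big).
\end{equation}
For $k\le T$ and $d\ge\ln T$, the very last term is $\Oh(w\sqrt d\,k)$. Apart from the term $dH\ln T/b$ in the third case, each bound therefore has the form $\Oh(T/k^2+Hk^2+ck^a)$, with $(c,a)=(w^2H/b,4)$, $(dH\ln T/b,1)$ or $(w\sqrt dH/b,1)$. Take
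\[
k=\big\lfloor\min\{(T/H)^{1/4},(T/c)^{1/(a+2)}\}\big\rfloor .
\]
If this is zero, the claimed bound follows from the trivial bound $2nL_XT$. \hfill$\square$

\begin{remark}\label{r:compare}
The best bound in \cite{source} is $\Oh(\sqrt{TH}+D_T)$, with the same knowledge of $T$ and $H$. Bounds (\ref{eq:c1}) and (\ref{eq:c2}) give $\Oh(\sqrt{TH})$ as soon as
\[
b\ge\min\big\{w^2\sqrt{T/H},\;d(H/T)^{1/4}\ln T\big\}.
\]
Bound (\ref{eq:c2}) also holds without common randomness. Take $w=R\sqrt d$ and $\eta=0$. The function $\Phi$ in Appendix B has a $1/\beta$-Lipschitz gradient, which implies (\ref{eq:heat}) for this $w$, and the rest of the proof is unchanged.
\end{remark}

\subsection{Lower Bounds}
A \emph{$b$-bit algorithm} is any rule in which the decisions and messages of an agent are measurable functions of its revealed losses, its received messages and random bits, which may be common. Losses are revealed in full, and computation and memory are unlimited. The network is the static path $1-2-\dots-n$ with $n\ge2$, and agents $3,\dots,n$ have zero losses. We regard agents $2,\dots,n$ as one party. A loss sequence is \emph{admissible} if it is convex and $1$-smooth on $\mathbb R^d$, with gradients of norm at most $1$ on $X$.

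\begin{lemma}\label{l:chain}
There is an absolute constant $C$ with the following property. Let $k\ge1000$ be an integer, $d\ge Ck^{14}$, $b\le d$ and $X=\mathbb B_1^d$. There is a random admissible sequence, with $H_T\le2000\,bT/(dk^3)$ surely, on which every deterministic $b$-bit algorithm has $\E[\Reg^2(T)]\ge10^{-9}T/k^2$.
\end{lemma}

\begin{theorem}\label{th:low}
There is an absolute constant $c>0$ such that the following holds. Let $H\ge1$, $1\le w\le\sqrt d$ and $\chi=w^2bT/(d^2H)$. For each statement below there is a set $X\subseteq\mathbb B_1^d$ satisfying Assumption \ref{a:set} on which every $b$-bit algorithm incurs the stated regret for some admissible sequence with $H_T\le H$.

(a) For all parameters, $\E[\Reg^2(T)]\ge c\,\mathcal R_0$, where $\mathcal R_0=\min\{T,\;T^{2/3}(w^2H/b)^{1/3},\;dH/b\}$.

(b) If $b\le d$ and $\chi\le d^{1/5}$, then $\E[\Reg^2(T)]\ge c\,\mathcal R$.
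\end{theorem}

\noindent{\em Proof.} It suffices to exhibit a random sequence that is hard on average for deterministic algorithms.

(a) Put $d_*=(Twb/H)^{2/3}$, $d'=\min\{d,\lceil\max\{w^2,d_*\}\rceil\}$ and $\rho=w/\sqrt{d'}\le1$. Let $X=\mathbb B_\rho^{d'}\times\{0\}$ and $\kappa=\min\{1,Hd'/(8\rho bT)\}$. Use epochs of $\lfloor d'/(4b)\rfloor+1$ rounds. In each epoch, agent 1 has the loss $-\ip gx$, with a fresh uniform $g\in\{\pm\kappa/\sqrt{d'}\}^{d'}\times\{0\}$. All other losses vanish. Then $H_T\le2\kappa\rho\cdot4bT/d'\le H$.

Given the earlier epochs, a decision of agent 2 is determined by at most $d'/4$ bits, so it lies in a fixed set of at most $2^{d'/4}$ points. For each $x\in X$, $\ip gx$ is sub-Gaussian with variance proxy $\kappa^2\rho^2/d'$. The maximal inequality gives $\E\ip g{x_{2,t}}\le\kappa\rho\sqrt{(\ln2)/2}\le0.6\kappa\rho$, whereas $\ip g{x_t^*}=\kappa\rho$. So the expected regret is at least
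\[
0.4\kappa\rho T=0.4\min\{Tw/\sqrt{d'},\;Hd'/(8b)\}.
\]
The claim follows from $\min\{d,d_*\}\le d'\le2\max\{w^2,d_*\}$.

(b) The last entry of (\ref{eq:R}) equals $(1+\chi^{1/3})dH/b$, so $\mathcal R\le(1+\chi^{1/3})\mathcal R_0$. Thus (a) suffices if $\chi\le1$ or if $d$ is below an absolute constant. Otherwise let $k=\lceil1000\chi^{1/3}\rceil$. Then $Ck^{14}\le C\,2000^{14}d^{14/15}\le d$. Put $\rho=w/\sqrt d$ and $X=\mathbb B_\rho^d$, and replace every loss $f$ of Lemma \ref{l:chain} by $\rho^2f(\cdot/\rho)$. Admissibility is preserved, and variation and regret are multiplied by $\rho^2$. Since $\rho^2T=\chi dH/b$, the variation is at most $2000\chi H/k^3\le H$. The regret is at least $10^{-9}\rho^2T/k^2=\Omega(\chi^{1/3}dH/b)=\Omega(\mathcal R)$. \hfill$\square$

\begin{corollary}\label{c:band}
Under Assumptions \ref{a:net}--\ref{a:global}, $b\ge w\sqrt d\ln(ed)$ bits per round suffice for expected regret $\Oh(\sqrt{TH})$, for all $T$ and $H$. Conversely, if $b=w\sqrt d/\lambda$ with $\lambda\ge1$, then for $H=1$ and $T=\lceil\lambda d/w^2\rceil$ there is a set of width at most $w$ on which every $b$-bit algorithm has worst-case expected regret $\Omega(\sqrt{\lambda T})$.
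\end{corollary}

\noindent{\em Proof.} We may assume $H\le T$. With $k=\lfloor(T/H)^{1/4}\rfloor$, it suffices to have $k\ell/k^2=\Oh(b)$. If $k^2\le\sqrt d/w$, this follows from the first bound in (\ref{eq:bits}). Otherwise it follows from the third, because $\ln(ek)/k^2$ is decreasing. For the converse, each of the three entries of $\mathcal R_0$ is $\Omega(\sqrt{\lambda T})$. \hfill$\square$

\begin{remark}
The lower bounds concern the worst set of a given dimension and width, and a particular set may be easier. We do not claim that the dependence on $n$ and $Q$ is optimal. The term $\sqrt{TH}$ matches the single-learner bound of \cite{wan}; Theorem \ref{th:low} addresses only the cost of communication.
\end{remark}

\section{Examples}
We evaluate the bounds on two standard sets, with $n,Q,L_X,G_X$ fixed.

The regression example of \cite{source} uses an $\ell_1$ constraint. The unit $\ell_1$ ball has width at most $\sqrt{2\ln(2d)}$. By (\ref{eq:c1}), a single bit per round gives regret $\Oh(T^{2/3}(H\ln(2d))^{1/3})$. This is sublinear whenever $H\ln(2d)=o(T)$, even if a link carries far fewer than $d$ bits during the entire run. Quadratic losses with a stored sample satisfy Assumption \ref{a:global}. For them, Corollary \ref{c:band} gives regret $\Oh(\sqrt{TH})$ at every horizon with $\Oh(\sqrt d\ln^{3/2}(2d))$ bits per round.

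The unit nuclear-norm ball of $m\times m$ matrices has $d=m^2$ and width at most $2\sqrt m$. The communication term in (\ref{eq:c1}) becomes $T^{2/3}(mH/b)^{1/3}$, and the bandwidth in Corollary \ref{c:band} is $\Oh(m^{3/2}\ln(2m))$.

\section{CONCLUSIONS}
We have given a distributed online projection-free algorithm that works at any bit rate and whose dynamic regret does not involve the gradient variation. Its communication cost has three regimes, governed by the Gaussian width and the dimension, and each regime has a corresponding lower bound. It remains open whether the logarithm in (\ref{eq:c3}) and Assumption \ref{a:global} can be removed, and what the trade-off is when $\chi>d^{1/5}$.

\section*{Appendix}
\subsection*{A. Proof of Lemma \ref{l:q}}
(a) Let $\rho$ be the least number $2^i\xi$, $i\ge1$, with $\rho\ge\|v\|$. Then $\rho\le2\max\{\|v\|,\xi\}$ and $i\le2+\log_2(L_X/\xi)$. Let $m=\lceil8\pi/\epsilon\rceil$. Take common Gaussian vectors $\gamma_1,\dots,\gamma_m$ and independent standard Gaussian scalars $\gamma_l'$. The sender transmits $i$ and the signs
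\[
\varsigma_l=\operatorname{sign}\big(\ip{\gamma_l}v+\sqrt{\rho^2-\|v\|^2}\,\gamma_l'\big),\qquad\text{and}\qquad\mathcal Q(v)=\sqrt{\frac\pi2}\,\frac\rho m\sum_{l=1}^m\varsigma_l\gamma_l .
\]
The argument of the sign has variance $\rho^2$ and covariance $v$ with $\gamma_l$. Hence $\E[\varsigma_l\gamma_l]=\sqrt{2/\pi}\,v/\rho$, and $\mathcal Q$ is unbiased. For independent vectors $Z_l$ and independent uniform signs $r_l$, symmetrization gives $\E\phi(\sum_l(Z_l-\E Z_l))\le\E\phi(2\sum_lr_lZ_l)$. The vectors $r_l\varsigma_l\gamma_l$ are independent standard Gaussians, so
\[
\E\phi(\mathcal Q(v)-v)\le\E\phi\big(\rho\sqrt{2\pi/m}\,\gamma\big).
\]
The function $\sigma\mapsto\E\phi(\sigma\gamma)$ is even and convex, hence nondecreasing for $\sigma\ge0$. This proves (\ref{eq:dom}).

(b) Round each coordinate independently and without bias to an adjacent multiple of $h=\xi\sqrt{\epsilon/2}$. The errors are independent, centered and lie in $[-h,h]$. Replacing them by independent uniform elements of $\{\pm h\}$ can only increase $\E\phi$. The resulting vector is the conditional mean of $h\sqrt{\pi/2}\,\gamma$ given its signs, so Jensen's inequality gives (\ref{eq:dom}). The output is a grid point of norm at most $2L_X+h\sqrt d$. By comparison of volumes, there are at most $[\sqrt{2\pi e}\,(2L_X/(h\sqrt d)+3/2)]^d$ such points. \hfill$\square$

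\subsection*{B. Proof of Lemma \ref{l:pfw}}
Let $\omega_\eta(\mu)=\E\max_{x\in X}\ip{\mu+\eta\gamma}x$, and let $\Psi$ be its convex conjugate. Since $\omega_0\le\omega_\eta\le\omega_0+\eta w$, we have $-\eta w\le\Psi\le0$ on $X$ and $\Psi=+\infty$ elsewhere. By Fenchel duality,
\[
\Phi(\theta):=\max_z\Big\{\ip\theta z-\frac\beta2\|z\|^2-\Psi(z)\Big\}=\min_\mu\Big\{\omega_\eta(\theta-\mu)+\frac{\|\mu\|^2}{2\beta}\Big\}.
\]
Denote the maximizer by $z(\theta)$. With $\eta'=\sqrt{\eta^2+\sigma^2}$, we have $\E\omega_\eta(\cdot+\sigma\gamma)=\omega_{\eta'}\le\omega_\eta+(\eta'-\eta)w$ and $\eta'-\eta\le\sigma^2/(2\eta)$. Keeping the minimizer $\mu$ fixed therefore gives
\begin{equation}\label{eq:heat}
\E\Phi(\theta+\sigma\gamma)\le\Phi(\theta)+\frac{w^2\sigma^2}{2G_XR^2}.
\end{equation}

We next show that, for fixed $\theta,\theta'$, the point $z=\mathrm{PFW}(\theta)$ satisfies
\begin{equation}\label{eq:inner}
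\E\Big[\ip{\theta'-\theta}z+\frac\beta2\|z-z(\theta')\|^2\Big]\le\Phi(\theta')-\Phi(\theta)+\delta,\qquad\delta=\frac{8\beta R^2}K.
\end{equation}
Put $q(z)=\frac\beta2\|z\|^2-\ip\theta z$ and $\alpha_l=2/(l+1)$. The conditional mean $\bar v_l$ of $v_l$ given the earlier steps is a subgradient of $\omega_\eta$ at $-\nabla q(\zeta_{l-1})$. Hence it minimizes $\ip{\nabla q(\zeta_{l-1})}\cdot+\Psi$, and convexity of $q$ gives
\[
q(\zeta_{l-1})+\ip{\nabla q(\zeta_{l-1})}{\bar v_l-\zeta_{l-1}}+\Psi(\bar v_l)\le\min(q+\Psi)=-\Phi(\theta).
\]
Let $\psi_0=0$, $\psi_l=(1-\alpha_l)\psi_{l-1}+\alpha_l\Psi(\bar v_l)$ and $J_l=\E[q(\zeta_l)+\psi_l]+\Phi(\theta)$. Expanding $q(\zeta_l)$ yields $J_l\le(1-\alpha_l)J_{l-1}+2\beta R^2\alpha_l^2$. Multiplying by $l(l+1)$ and summing gives $J_K\le\delta$. By Jensen's inequality, $\bar z=\E z$ satisfies $\Psi(\bar z)\le\E\psi_K$. Thus
\[
\tfrac\beta2\E\|z\|^2-\ip\theta{\bar z}+\Psi(\bar z)\le\delta-\Phi(\theta).
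\]
Strong concavity in the definition of $\Phi(\theta')$ gives
\[
\ip{\theta'}{\bar z}-\tfrac\beta2\|\bar z\|^2-\Psi(\bar z)+\tfrac\beta2\|\bar z-z(\theta')\|^2\le\Phi(\theta').
\]
The sum of these two inequalities is (\ref{eq:inner}).

Let $e_{i,s}=\hat g_{i,s}-g_{i,s}$ and $e_s=\frac1n\sum_ie_{i,s}$. We apply (\ref{eq:inner}) with $\theta=\theta_s$, conditionally on everything that precedes the call of PFW. The choices $\theta'=\theta_{s-1}$ and $\theta'=\theta_s$ give
\begin{gather}
\E\big[a_s\ip{g_s+e_s}{z_s}+\tfrac\beta2\|z_s-z(\theta_{s-1})\|^2\big]\le\E[\Phi(\theta_{s-1})-\Phi(\theta_s)]+\delta,\label{eq:i1}\\
\tfrac\beta2\E\|z_s-z(\theta_s)\|^2\le\delta.\label{eq:i2}
\end{gather}
For $s=0$, the left side of (\ref{eq:i2}) is at most $2\beta R^2$. Put $\bar\theta=\theta_{s-1}-a_sg_s$, which is fixed before the quantization. The choice $\theta'=\theta_s-a_se_s$ gives
\begin{equation}\label{eq:i3}
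-a_s\E\ip{e_s}{z_s}\le\E[\Phi(\bar\theta-2a_se_s)-\Phi(\bar\theta-a_se_s)]+\delta\le\frac{2w^2\epsilon\,a_s^2\sigma_s^2}{G_XR^2}+\delta .
\end{equation}
In the last step we used $\E\Phi(\bar\theta-a_se_s)\ge\E\Phi(\bar\theta)$ and $\Phi(\bar\theta-2a_se_s)\le\frac1n\sum_i\Phi(\bar\theta-2a_se_{i,s})$, followed by (\ref{eq:dom}) and (\ref{eq:heat}).

Finally, $\Phi(0)\le G_XR^2$, and unbiasedness gives $\E\Phi(\theta_K)\ge-\E\sum_sa_s\ip{g_s}u-\beta R^2/2$. We sum (\ref{eq:i1})--(\ref{eq:i3}) and use $a_s^2\le M_{s-1}$ and
\[
G_X\|z_s-z_{s-1}\|^2\le\tfrac\beta2\|z_s-z(\theta_{s-1})\|^2+\tfrac\beta2\|z_{s-1}-z(\theta_{s-1})\|^2 .
\]
The constant term is at most $G_XR^2+\frac52\beta R^2+3K\delta=107G_XR^2$. \hfill$\square$

\subsection*{C. Proof of Lemma \ref{l:var}}
Let $\mathcal E_s=\frac1n\sum_i\E\|\tilde g_{i,s}-\bar g_{i,s}\|^2$, so $\mathcal E_0\le L_X^2$. Before the rescaling, the difference $\tilde g_{i,s}-\bar g_{i,s}$ equals $(1-p_s)(\tilde g_{i,s-1}-\bar g_{i,s-1})+p_se_{i,s}$. The rescaling does not increase its norm, because $\|\bar g_{i,s}\|\le L_X$. Since $e_{i,s}$ is conditionally centered,
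\[
\mathcal E_s\le(1-p_s)\mathcal E_{s-1}+p_s^2d\epsilon\sigma_s^2 .
\]
Multiply by $M_s$ and use (\ref{eq:w}), $M_sp_s^2\le\frac94p^2M_{s-1}$ and $pd\epsilon=1/32$. Summation gives $p\sum_sM_{s-1}\mathcal E_{s-1}\le L_X^2+p\Sigma/4$. As $\sigma_s^2\le2\E S_s+2\mathcal E_{s-1}+\xi^2$ and $\xi^2\sum_sM_{s-1}\le L_X^2$, we obtain
\[
p\Sigma\le2p\sum_sM_{s-1}\E S_s+3L_X^2+p\Sigma/2 .
\]
Rearranging proves the lemma. \hfill$\square$

\subsection*{D. Proof of Lemma \ref{l:chain}}
The notation of this subsection is local. In the hard instance, a good decision must correlate with distant vectors on a path generated by two private rotations. We first show that a block of order $d$ bits advances along such a path by only a constant number of steps.

Let $m\ge10^4$ and $1\le N\le\sqrt m/8$ be integers, and put
\[
B=\lfloor m/200\rfloor,\qquad J=\lceil\sqrt m\rceil,\qquad r=NJ\le m/4,\qquad\delta=6\sqrt N\,m^{-1/4}.
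\]
Let $\|\cdot\|_{(r)}$ denote the sum of the $r$ largest eigenvalues. For a random unit vector $v\in\mathbb R^m$ and side information $\mathcal I$, define $\mathcal K(v|\mathcal I)=\E\|\E[vv^\top|\mathcal I]\|_{(r)}$. This is the maximum of $\E\|\Pj_Ev\|^2$ over $\mathcal I$-measurable subspaces $E$ of dimension at most $r$.

\begin{lemma}\label{l:step}
Let $U$ be Haar distributed on $SO(m)$, conditioned on its restriction to a fixed subspace $S_0$ of dimension at most $N$. Let $Y$ be independent of $U$, and let $u=u(Y)$ be a unit vector. Let $\Pi^-$ and $\Pi$ be functions of $(U,Y)$ whose level sets are rectangles. Suppose that $\Pi$ refines $\Pi^-$, has at most $2^{NB}$ cells, and has at most $2^B$ cells in each cell of $\Pi^-$. Then
\[
\sqrt{\mathcal K(Uu|u,\Pi)}\le\sqrt{\tfrac12\mathcal K(u|\Pi^-)+\tfrac12\mathcal K(u|\Pi)}+\delta .
\]
\end{lemma}

\noindent{\em Proof.} We use the following fact \cite[Theorem 5.17]{meckes}. If $O$ is Haar on $SO(m')$ and $F$ is $L$-Lipschitz in the Frobenius norm, then $\Pr(F(O)\ge\E F+t)\le e^{-(m'-2)t^2/(24L^2)}$.

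\emph{Step 1: concentration.} Fix a law $\nu$ of pairs $(h,E)$, where $\|h\|\le1$ and $E$ is a subspace of dimension at most $r$. Put $\Gamma=\int hh^\top d\nu$ and $\Theta(U)=(\int\|\Pj_EUh\|^2d\nu)^{1/2}$. For a fixed $S\supseteq S_0$ with $\dim S\le r$, let $\lambda=\|\Pj_{S^\perp}\Gamma\Pj_{S^\perp}\|$. We claim that, for $a>0$ and conditionally on $U|_S$, the inequality
\begin{equation}\label{eq:conc}
\Theta(U)\le\sqrt{\tr(\Pj_S\Gamma)+a\lambda}+\sqrt{2r/m}
\end{equation}
fails with probability at most $e^{-am/48}$.

Given $U|_S$, write $U=U_0(I_S\oplus O)$ with $U_0$ fixed and $O$ Haar on $SO(S^\perp)$. Let $E'$ be the orthogonal complement of $US$ in $E+US$, so $\dim E'\le r$. Enlarging $E$ to $E+US$ gives $\Theta^2\le\tr(\Pj_S\Gamma)+F(O)^2$, where $F(O)^2=\int\|\Pj_{E'}U_0O\Pj_{S^\perp}h\|^2d\nu$. The function $F$ is $\sqrt\lambda$-Lipschitz, and $\E F^2\le r/(m-r)\le2r/m$. The cited fact with $t=\sqrt{a\lambda}$ proves the claim; the case $\lambda=0$ is trivial.

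\emph{Step 2: light directions.} Given $\Pi=\pi$, the vector $u$ is independent of $U$. Let $\nu_\pi$ be its law and $\Sigma_\pi$ its second moment. Let $E(\pi,u)$ attain $\mathcal K(Uu|u,\Pi)$. Define $\Theta_\pi$ as in Step 1 from the pairs $(u,E(\pi,u))$ with $u\sim\nu_\pi$. Then $\mathcal K(Uu|u,\Pi)=\E\,\Theta_\Pi(U)^2$.

Let $H_\pi$ be spanned by the eigenvectors of $\Sigma_\pi$ with eigenvalue above $1/J$, so $\dim H_\pi\le J$. Define $\Theta_\pi^{\rm h}$ and $\Theta_\pi^{\rm l}$ in the same way, with $h=\Pj_{H_\pi}u$ and $h=\Pj_{H_\pi^\perp}u$. Then $\Theta_\pi\le\Theta^{\rm h}_\pi+\Theta^{\rm l}_\pi$. These are fixed functions of $U$, and the probabilities in this step and the next are not conditioned on $\Pi$. Apply (\ref{eq:conc}) with $S=S_0$ and $a=N$. Except with probability $2^{NB}e^{-Nm/48}\le e^{-m/300}$,
\[
\Theta^{\rm l}_\pi(U)\le\sqrt{2N/J}+\sqrt{2r/m}\qquad\text{for all }\pi .
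\]

\emph{Step 3: heavy directions.} Consider sequences $\pi_1,\dots,\pi_l$, $0\le l\le N$, of cells of $\Pi$ inside one cell of $\Pi^-$. Put $S_i=S_0+H_{\pi_1}+\dots+H_{\pi_i}$. For $i<N$ we have $\dim S_i\le N+(N-1)J\le r-1$. Call the sequence \emph{bad} for $U$ if, for every $i\le l$, $\Theta^{\rm h}_{\pi_i}$ violates (\ref{eq:conc}) with $S=S_{i-1}$ and $a=1/2$.

The $i$-th violation is determined by $U|_{S_i}$ and has probability at most $e^{-m/96}$ given $U|_{S_{i-1}}$. Hence a bad sequence of length $N$ exists with probability at most $2^{2NB}e^{-Nm/96}\le e^{-m/300}$.

Suppose there is none. For each cell $\pi^-$, take the first longest bad sequence in a fixed order, and let $S=S(U,\pi^-)$ be its last subspace. (On the exceptional event, set $S=S_0$.) This sequence has no bad extension. So, for every $\pi$ inside $\pi^-$, $\Theta_\pi^{\rm h}$ satisfies (\ref{eq:conc}) with this $S$ and $a=1/2$. The corresponding $\Gamma$ satisfies $\Gamma\preceq\Sigma_\pi$, and $\tr(\Pj_S\Gamma)+\lambda\le\|\Gamma\|_{(r)}$ because $\dim S<r$. Therefore
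\[
\Theta_\pi^{\rm h}(U)\le\sqrt{\tfrac12\tr(\Pj_S\Sigma_\pi)+\tfrac12\|\Sigma_\pi\|_{(r)}}+\sqrt{2r/m}.
\]

\emph{Step 4: averaging.} The subspace $S$ depends only on $(U,\Pi^-)$, and $u$ is independent of $U$ given either $\Pi$ or $\Pi^-$. Hence $\E\tr(\Pj_S\Sigma_\Pi)=\E\|\Pj_Su\|^2\le\mathcal K(u|\Pi^-)$. On the two exceptional events we use $\Theta_\Pi\le1$. Minkowski's inequality gives the assertion with error $\sqrt{2N/J}+2\sqrt{2r/m}+\sqrt2e^{-m/600}\le\delta$. \hfill$\square$

\medskip
\emph{The instance.} Put $m=\lfloor d/2\rfloor$, $M=10^4k$, $N=k^3+3M$ and $\kappa=1/(kM)$. For a large absolute $C$, the condition $d\ge Ck^{14}$ ensures the above conditions on $m$ and $N$, as well as $B\ge d/500$ and $\delta\le1/(100M^2)$. Write $z=(x,y)\in\mathbb R^m\times\mathbb R^m$, ignoring one coordinate if $d$ is odd.

Use epochs of $\Lambda=\lfloor kB/(2b)\rfloor$ rounds. Since $b\le d$ and $k\ge1000$, we have $kB\ge2b$ and hence $\Lambda\ge kd/(2000b)$. At most $kB$ bits pass between agents 1 and 2 in an epoch. Group the epochs into blocks of $k^2$. For each block, draw independent Haar matrices $U,V\in SO(m)$. For each epoch, draw a fresh uniform unit vector $u_0$, and set $u_{j+1}=Uu_j$ for even $j$ and $u_{j+1}=Vu_j$ for odd $j$.

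Let $Z(x,y)=(Vy,Ux)$, which is orthogonal, and let $\bar u_j=Z^j(u_0,0)$ for $j\in\mathbb Z$. For $j\ge0$, $\bar u_j$ equals $(u_j,0)$ if $j$ is even and $(0,u_j)$ if $j$ is odd. Let $c=k^{-1/2}\sum_{j=0}^{k-1}\bar u_j$ if this vector has norm at most $2$, and $c=0$ otherwise. During the epoch, the losses of agents 1 and 2 are
\[
f_1(z)=\tfrac18\|y-Ux\|^2,\qquad f_2(z)=\tfrac18\|x-Vy\|^2-\tfrac\kappa4\ip cz .
\]
They are admissible, and their sum is $\varphi/4$, where $\varphi(z)=\frac12\|z-Zz\|^2-\kappa\ip cz$. A new epoch adds at most $\kappa$ to $H_T$, and a new block at most $1/4$ more. Thus $H_T\le T/(\Lambda k^2)\le2000\,bT/(dk^3)$.

\emph{Distant vectors remain unknown.} Fix an epoch and condition on all earlier blocks. Let $\mathcal F_j$ consist of the vectors $u_0,\dots,u_{k-1}$ of every earlier epoch of the block, together with $u_0,\dots,u_{j-1}$ of the present epoch. Each of these vectors is either fresh or the image of its predecessor under $U$ or $V$. By induction, given $\mathcal F_j$ with $j\le2M$, the matrices $U,V$ are independent, and each is Haar conditioned on its restriction to a subspace of dimension at most $N$.

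List the bits exchanged between agents 1 and 2 in temporal order. For $0\le p\le k$, let $\Pi_p$ consist of the bits from earlier epochs of the block and the first $pB$ bits of the present epoch (all of them if there are fewer). Once the relevant vectors $c$ are fixed, this is the transcript of a deterministic two-party protocol with inputs $U$ and $V$. So its level sets are rectangles given $\mathcal F_j$, provided that $p=0$ or $j\ge k$. Put $q_{j,p}=\mathcal K(u_j|\mathcal F_j,\Pi_p)$.

Given $\mathcal F_j$ with $j\ge1$, the vector $u_j$ is a function of one matrix and $u_{j+1}$ is its image under the other. For $j=0$, take $Y=(V,u_0)$. We can therefore apply Lemma \ref{l:step} given $\mathcal F_j$, and average by Minkowski's inequality. Taking $\Pi^-=\Pi=\Pi_0$ and noting that $q_{0,0}=r/m\le\delta^2$, we get
\begin{equation}\label{eq:q0}
\sqrt{q_{j,0}}\le(j+1)\delta,\qquad0\le j\le2M .
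\end{equation}
For $j\ge k$ and $p\ge1$, we get $\sqrt{q_{j+1,p}}\le\sqrt{(q_{j,p-1}+q_{j,p})/2}+\delta$. Induction on $j$, starting from $q_{k,p}\le1$ and using (\ref{eq:q0}) for $p=0$, gives
\[
\sqrt{q_{j,p}}\le\sqrt{2^p(3/4)^{j-k}}+(j+1)\delta .
\]
In particular, $\sqrt{q_{j,k}}\le2^{-k/2}+8k\delta$ for $6k\le j<8k$.

A decision $z=(x,y)$ of agent 2 in this epoch is a function of $(V,\mathcal F_k,\Pi_k)$. For odd $j\ge k$, $u_j$ is independent of $V$ given $(\mathcal F_j,\Pi_k)$, so $\E\ip z{\bar u_j}^2\le q_{j,k}$. For even $j>k$, we have $\ip z{\bar u_j}=\ip{V^\top x}{u_{j-1}}$, so $\E\ip z{\bar u_j}^2\le q_{j-1,k}$. Hence $c'=k^{-1/2}\sum_{j=7k}^{8k-1}\bar u_j$ satisfies
\begin{equation}\label{eq:far}
\E|\ip{c'}z|\le\sqrt k\,(2^{-k/2}+8k\delta)\le10^{-4}.
\end{equation}

\emph{The regret.} Let $\mathcal A$ be the event $\sum_{j=1}^{2M}|\ip{\bar u_0}{\bar u_j}|\le1/8$. By (\ref{eq:q0}), this sum has mean at most $3M^2\delta$, so $\Pr(\mathcal A)\ge1/2$. Since $\ip{\bar u_i}{\bar u_j}$ depends only on $|i-j|$, on $\mathcal A$ the Gram matrix of $(\bar u_j)_{|j|\le M}$ has absolute off-diagonal row sums at most $1/4$. In particular, its norm is at most $5/4$. So $c$ is not truncated, $\|c\|^2\le5/4$ and $c'=Z^{7k}c$.

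Consider $z^*=M^{-1/2}\sum_{|j|<M}(1-|j|/M)\bar u_j$. The squares of its coefficients sum to at most $0.7$, and $z^*-Zz^*$ has $2M$ coefficients of size $M^{-3/2}$. On $\mathcal A$ we obtain
\[
\|z^*\|\le1,\qquad\tfrac12\|z^*-Zz^*\|^2\le\frac5{4M^2},\qquad\ip c{z^*}\ge\sqrt{\frac kM}\Big(1-\frac kM-\frac14\Big)\ge\frac1{200}.
\]
As $\kappa=10^4/M^2$, it follows that $\min_X\varphi\le-48/M^2$.

Next, put $h=\sum_{i=0}^{7k-1}Z^ic$. On $\mathcal A$ we have $c-c'=(I-Z)h$ and $\|h\|\le7k\|c\|$. Thus $\ip cz\le\ip{c'}z+\|h\|\,\|z-Zz\|$, and
\[
\varphi(z)\ge-\kappa|\ip{c'}z|-\tfrac12\kappa^2\|h\|^2\ge-\frac{31+10^4|\ip{c'}z|}{M^2}.
\]
Outside $\mathcal A$, the gap $\varphi(z)-\min_X\varphi$ is nonnegative. By (\ref{eq:far}), its expectation is therefore at least $(17/2-1)/M^2\ge1/M^2$. This holds in every round, so $\E[\Reg^2(T)]\ge T/(4M^2)\ge10^{-9}T/k^2$. \hfill$\square$

\begin{thebibliography}{99}
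\bibitem{hazan} E. Hazan and S. Kale, ``Projection-free online learning,'' in \emph{ICML}, 2012.
\bibitem{zhang17} W. Zhang, P. Zhao, W. Zhu, S. C. H. Hoi, and T. Zhang, ``Projection-free distributed online learning in networks,'' in \emph{ICML}, 2017.
\bibitem{dofw} W. Zhang, Y. Shi, B. Zhang, and D. Yuan, ``Dynamic regret of distributed online Frank-Wolfe convex optimization,'' arXiv:2302.00663, 2023.
\bibitem{source} W. Zhang, Y. Shi, B. Zhang, K. Lu, and D. Yuan, ``Quantized distributed online projection-free convex optimization,'' \emph{IEEE Control Systems Letters}, vol. 7, pp. 1837--1842, 2023; arXiv:2302.13559.
\bibitem{wan} Y. Wan, L. Zhang, and M. Song, ``Improved dynamic regret for online Frank-Wolfe,'' in \emph{COLT}, 2023.
\bibitem{multi} W. Zhang, Y. Shi, B. Zhang, and D. Yuan, ``Improved dynamic regret of distributed online multiple Frank-Wolfe convex optimization,'' arXiv:2305.12957, 2023.
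\bibitem{yao} S. Yao, S. Xie, and T. Li, ``Online distributed optimization with limited communication data rate, Part II: Zeroth-order optimization and dynamic probabilistic quantization,'' arXiv:2612.40260.
\bibitem{yang} S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang, ``Optimal regret for communication-efficient decentralized online learning,'' arXiv:2610.38334, 2026.
\bibitem{tl} J. N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{Journal of Complexity}, vol. 3, 1987.
\bibitem{ak} D. Alistarh and J. H. Korhonen, ``Towards tight communication lower bounds for distributed optimisation,'' in \emph{NeurIPS}, 2021.
\bibitem{mt} P. Mayekar and H. Tyagi, ``Limits on gradient compression for stochastic optimization,'' in \emph{ISIT}, 2020.
\bibitem{besbes} O. Besbes, Y. Gur, and A. Zeevi, ``Non-stationary stochastic optimization,'' \emph{Operations Research}, vol. 63, 2015.
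\bibitem{lan} G. Lan and Y. Zhou, ``Conditional gradient sliding for convex optimization,'' \emph{SIAM Journal on Optimization}, vol. 26, 2016.
\bibitem{pv} Y. Plan and R. Vershynin, ``Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach,'' \emph{IEEE Transactions on Information Theory}, vol. 59, 2013.
\bibitem{alst} J. Abernethy, C. Lee, A. Sinha, and A. Tewari, ``Online linear optimization via smoothing,'' in \emph{COLT}, 2014.
\bibitem{dbbt} B. Dubois-Taine, F. Bach, Q. Berthet, and A. Taylor, ``Fast stochastic composite minimization and an accelerated Frank-Wolfe algorithm under parallelization,'' in \emph{NeurIPS}, 2022.
\bibitem{diana} K. Mishchenko, E. Gorbunov, M. Tak\'a\v{c}, and P. Richt\'arik, ``Distributed learning with compressed gradient differences,'' arXiv:1901.09269, 2019.
\bibitem{canita} Z. Li and P. Richt\'arik, ``CANITA: Faster rates for distributed convex optimization with communication compression,'' in \emph{NeurIPS}, 2021.
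\bibitem{katyusha} Z. Allen-Zhu, ``Katyusha: The first direct acceleration of stochastic gradient methods,'' in \emph{STOC}, 2017.
\bibitem{as} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{NIPS}, 2015.
\bibitem{nw} N. Nisan and A. Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM Journal on Computing}, vol. 22, 1993.
\bibitem{gpw} M. G\"o\"os, T. Pitassi, and T. Watson, ``Query-to-communication lifting for BPP,'' in \emph{FOCS}, 2017.
\bibitem{meckes} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\end{thebibliography}

\end{document}
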